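\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{rem}{Remark}
\newtheorem{main}{Summary of our Main Results}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Worst-Case Cost of Small Noise for a One-Dimensional Elliptic
Inverse Problem with a Uniform Series Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dimension-independent bounds for MCMC methods in Bayesian inverse problems deteriorate rapidly as the noise level $\sigma$ tends to zero. We study how much of this is unavoidable for the one-dimensional Darcy problem with a uniform Fourier series prior with weights $j^{-s}$, where $s>1$ is rational. Our results concern the worst case over truncation levels, normalised sources and linear observations, and data within distance $\sigma^{1-1/(2s)}$ of the range of the forward map. The known order $\exp(\Theta(\sigma^{-2}))$ for the relaxation time is attained by the reflected uniform random walk with a small fixed step size. Among prior-reversible proposals chosen without knowledge of the observation operator, the best relaxation time is $\exp(\Theta(\sigma^{-1/s}))$, and the independence sampler achieves it. A sampler based on piecewise linearisation costs only $\exp(O(\sigma^{-\theta}))$ times a polynomial in the input length, where $\theta=(2s+1)/(4s^2)$. Under the randomised Exponential Time Hypothesis no algorithm has a smaller exponent, even if it is told the true coefficient. For $s=2$ the three exponents are $2$, $1/2$ and $5/16$.
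\end{abstract}

\section{Introduction}

The solution of a Bayesian inverse problem is a posterior $\mu\propto L\,\mu_0$, where $\mu_0$ is the prior and $L$ is the likelihood. Two things make it expensive to sample from: the dimension of the unknown and the precision of the data. The first is by now well understood. Vollmer \cite{Vollmer} showed that a Metropolis-Hastings algorithm with a $\mu_0$-reversible proposal retains at least the fraction $(\inf L/\sup L)^4$ of the upper spectral gap of the proposal, in any dimension. He applied this to an elliptic inverse problem with a uniform series prior, for which he introduced the Reflection Random Walk Metropolis (RRWM) algorithms. Kim and Rao \cite{KimRao} have since reduced the power from four to one.

For Gaussian noise of size $\sigma$, either power gives a relaxation time of at most $\exp(C\sigma^{-2})$. Section 6 of \cite{Vollmer} asks for the true behaviour as $\sigma\to0$, for a rigorous comparison of the RRWM algorithms with the independence sampler (IS), and for methods that profit from the weak influence of the high frequencies. In this article we give worst-case answers to these questions. We work with the equation and the prior used for the simulations in \cite[Section 5.1]{Vollmer}, allowing a general rate of decay.

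The complexity analysis in \cite{HSS} keeps the noise level fixed. Methods based on the Laplace approximation are robust as $\sigma\to0$ if the dimension is fixed and the misfit has a unique non-degenerate minimiser \cite{SSW}. In growing dimension, polynomial-time guarantees are available under stability estimates for the forward map \cite{NicklWang,Nickl,Wang}. We assume no such estimates, and neither does \cite{Vollmer}. On the negative side, \cite{BMNW} constructs forward maps for which local chains need exponential time from an unfavourable starting point, and \cite{Gupta} proves cryptographic hardness for linear observations of a specially constructed prior. In our lower bounds the equation and the prior are fixed, and the algorithms need not be local. We are not aware of published matching bounds in $\sigma$ for an elliptic problem without stability assumptions.

\subsection{Outline}
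Section \ref{sec:model} describes the problem and our results, and Section \ref{sec:heur} explains the exponents informally. Section \ref{sec:review} collects what we need about the algorithms and the forward map. In Section \ref{sec:gap} we treat prior-reversible proposals. A faster sampler is constructed in Section \ref{sec:alg}, and the matching conditional lower bound is proved in Section \ref{sec:hard}. One estimate is deferred to the appendix.

\subsection{The Model Problem and a Summary of our Main Results}\label{sec:model}
Fix rational numbers $s>1$ and $\bar a>1+2\sum_{j\ge1}j^{-s}$. The choice in \cite{Vollmer} is $s=2$ and $\bar a=4.38$. For $K\in\mathbb N\cup\{\infty\}$ let $\mu_0$ be the uniform product measure on $X_K=[-1,1]^{2K+1}$, and set
\[
a(u)=\bar a+\sum_{i=0}^{2K}\gamma_iu_i\psi_i .
\]
Here $\gamma_0=\psi_0=1$, $\gamma_{2j-1}=\gamma_{2j}=j^{-s}$, $\psi_{2j-1}=\cos2\pi jx$ and $\psi_{2j}=\sin2\pi jx$. Thus $0<a_\star\le a(u)\le a^\star$, where $a_\star,a^\star=\bar a\mp(1+2\sum j^{-s})$. The pressure solves
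\[
-(ap')'=g\ \text{ in }(0,1),\qquad p(0)=p(1)=0 .
\]
The source is $g=-F'$ with $\|F\|_\infty\le1$. We observe $\G(u)=Bp'$, where $B:L^2(0,1)\to\R^N$ is linear with $\|B\|\le1$. The posterior is
\[
\mu=\frac LZ\,\mu_0,\qquad L=e^{-\Phi},\qquad \Phi(u)=\frac{|\G(u)-y|^2}{2\sigma^2},\qquad Z=\int L\,d\mu_0 .
\]
To have a finite input, we take $F$ and the rows of $B$ to be step functions on a uniform grid, with rational values. The sources are then wells at the grid points, and the observations are linear combinations of the pressures there. An \emph{instance} is a tuple $I=(\sigma,K,F,B,y)$, and $|I|$ is its length in bits. Throughout,
\[
M=\sigma^{-1/s},\qquad \theta=\frac{2s+1}{4s^2}<\frac1s .
\]

\begin{definition}
An instance is consistent if $|y-\G(u^\dagger)|\le\sigma\sqrt M$ for some $u^\dagger\in X_K$.
\end{definition}

Noise $\eta\sim\mathcal N(0,\sigma^2I_N)$ satisfies $|\eta|\le2\sigma\sqrt N$ with probability at least $1-e^{-N/2}$. Such noise gives consistent data if $4N\le M$. Both of our counterexamples have $4N\le M$, and they work for \emph{every} $\eta$ with $|\eta|\le2\sigma\sqrt N$.

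\begin{main}
In the worst case over consistent instances, the following holds as $\sigma\to0$.
\begin{enumerate}
\item The RRWM algorithm with uniform increments and a small fixed step size has relaxation time $\exp(\Theta(\sigma^{-2}))$ (Theorem \ref{thm:gap} and \cite{Vollmer}).
\item Every prior-reversible proposal that depends only on $\sigma$ and $K$ has relaxation time at least $\exp(c\sigma^{-1/s})$. So do the RRWM algorithms with the step size tuned to the instance. The IS algorithm achieves $\exp(C\sigma^{-1/s})$ (Theorem \ref{thm:gap}).
\item The posterior can be sampled, up to a total variation error $\sigma$, in time $|I|^C\exp(C\sigma^{-\theta})$ (Theorem \ref{thm:alg}).
\item Under the randomised Exponential Time Hypothesis, no algorithm achieves this with a smaller exponent than $\theta$ (Theorem \ref{thm:hard}).
\end{enumerate}
\end{main}

Unless we say otherwise, the constants $c,C>0$ depend only on $s$ and $\bar a$, and $\sigma$ is sufficiently small. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(0,1)$.

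\subsection{The Origin of the Exponents}\label{sec:heur}
About $M$ Fourier modes are larger than the noise. A proposal that jumps blindly between two peaks of the posterior has to guess all of them, which costs $e^{cM}$.

One can do better by guessing only about $m\ll M$ modes. This locates $a$ up to $m^{1/2-s}$, and on that scale $\G$ is affine up to $m^{1-2s}$. Under the posterior the residual $|\G-y|$ is at most of order $\sigma\sqrt M$. Hence $\Phi$ is convex up to an error $m^{1-2s}\sqrt M/\sigma$. Balancing this error against the $m$ guesses gives
\[
m^{2s}=\sqrt M/\sigma,\qquad\text{that is,}\qquad m=\sigma^{-\theta}.
\]

For the lower bound we need a residual of this size in one fixed direction, although the data may be exact. We obtain it from a true coefficient in which about $M$ high modes are aligned. The prior makes such an alignment so unlikely that the posterior leaves most of the signal unexplained. It then reduces the residual through the quadratic term of $a\mapsto1/a$, and we arrange that doing so amounts to satisfying a Boolean formula of size $m$.

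\section{Review of Prior-Reversible Proposals and the Forward Model}\label{sec:review}
We first fix the notation for the algorithms of \cite{Vollmer}. Then we prove three lemmas about the forward model.

\subsection{Metropolis-Hastings Algorithms}
Let $Q$ be a $\mu_0$-reversible Markov kernel. The Metropolis-Hastings algorithm accepts a proposed move from $u$ to $v$ with probability $1\wedge L(v)/L(u)$. Its upper $L^2_\mu$-spectral gap is
\begin{equation}\label{eq:gap}
\Gap(Q)=\inf_f\frac{\iint\big(L(u)\wedge L(v)\big)\big(f(u)-f(v)\big)^2\mu_0(du)Q(u,dv)}{2Z\operatorname{Var}_\mu(f)} .
\end{equation}
We call $1/\Gap(Q)$ the relaxation time. The IS algorithm has $Q(u,\cdot)=\mu_0$. The RRWM algorithms add independent increments $\epsilon\xi_i$ to all coordinates and reflect the results at $\pm1$. The $\xi_i$ are uniform on $(-1,1)$ for the RURWM algorithm and standard normal for the RSRWM algorithm.

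\subsection{The Forward Model}
Integrating the equation gives $p'=S(a)$, where
\[
S(a)=\frac{F-\bar F(a)}a,\qquad \bar F(a)=\frac{\int F/a}{\int1/a}.
\]

\begin{lemma}\label{lem:taylor}
If $a$ and $a+h$ take values in $[a_\star,a^\star]$, then
\[
\|S(a+h)-S(a)\|\le C\|h\|,\qquad\|S(a+h)-S(a)-S'(a)h\|\le C\|h\|_{L^4}^2 .
\]
\end{lemma}
\begin{proof}
The map $S$ is the composition of $a\mapsto b=1/a$ with $b\mapsto Fb-b\int Fb/\int b$. As a map on $L^2$, the latter has bounded first and second derivatives at all $b$ with values in $[1/a^\star,1/a_\star]$. Along $b_t=1/(a+th)$ we have $\|\dot b_t\|\le C\|h\|\le C\|h\|_{L^4}$ and $\|\ddot b_t\|\le C\|h\|_{L^4}^2$. Now use the chain rule and Taylor's formula.
\end{proof}

We shall use several times that, for every integer $n\ge1$,
\begin{equation}\label{eq:stirling}
\prod_{i=0}^{2n}\frac{n^{-s}}{\gamma_i}=n^{-s}\Big(\frac{n!}{n^n}\Big)^{2s}\ge e^{-Cn}.
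\end{equation}
The next lemma is a prior mass estimate of the kind familiar from \cite{GGV}.

\begin{lemma}\label{lem:ball}
For every $u^\dagger\in X_K$ we have $\mu_0\big(|\G-\G(u^\dagger)|\le C\sigma\sqrt M\big)\ge e^{-CM}$. In particular, $Z\ge e^{-CM}$ for consistent instances.
\end{lemma}
\begin{proof}
Let $n=\lceil M\rceil$. By (\ref{eq:stirling}), the event that $\gamma_i|u_i-u_i^\dagger|\le n^{-s}$ for all $i\le2(n\wedge K)$ has probability at least $e^{-Cn}$. On this event $\|a(u)-a(u^\dagger)\|\le Cn^{1/2-s}\le C\sigma\sqrt M$, and Lemma \ref{lem:taylor} applies.
\end{proof}

A row of alternating wells lets us observe $1/a$ directly.

\begin{lemma}\label{lem:wells}
Let $T:L^2\to\R^N$ be linear with $\|T\|\le1$. There are $F$ and $B$, on a grid with at most $\sigma^{-C}$ cells, such that $|\G(u)-T(1/a(u))|\le\sigma^3$ for all $K$ and $u\in X_K$.
\end{lemma}
\begin{proof}
The functions $1/a(u)$ are uniformly H\"older continuous with exponent $\nu=\frac12\min(1,s-1)$. Take an even number $R$ of cells and let $F=(-1)^k$ on the $k$-th cell. Pairing adjacent cells gives $|\bar F(a)|\le CR^{-\nu}$. Hence $FS(a)=(1-F\bar F(a))/a$ is within $CR^{-\nu}$ of $1/a$, and so is its cell average. Let $B$ be multiplication by $F$, followed by cell averaging and by $T$, and choose $R^{-\nu}\le\sigma^4$. Finally, multiply $B$ by $1-\sigma^4$ and round it to a rational operator within distance $\sigma^4$.
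\end{proof}

\begin{rem}\label{rem:ideal}
Suppose that $4N\le M$ and $y=\G(u^\dagger)+\eta$ with $|\eta|\le2\sigma\sqrt N$. Then $y$ is within $3\sigma\sqrt N$ of $T(1/a(u^\dagger))$. Moreover, replacing $\G$ by $T(1/a)$ changes $\Phi$ by at most $C\sigma\le1$. It therefore changes posterior probabilities and (\ref{eq:gap}) by at most a factor $e^2$. In our counterexamples we may thus work with the forward map $T(1/a)$ and with noise of norm at most $3\sigma\sqrt N$.
\end{rem}

\section{$L^2$-Spectral Gaps for Prior-Reversible Proposals}\label{sec:gap}
In this section we show that two almost arbitrary points on the face $\{u_0=-1\}$ can be made into peaks of the posterior, with a high barrier between them. If the points are drawn at random, no proposal fixed in advance finds one peak from the other.

\begin{theorem}\label{thm:gap}
On every consistent instance the IS algorithm has $\Gap\ge e^{-CM}$. Conversely, there are $c_0,\epsilon_0>0$ with the following property. Let $K=\lfloor c_0M\rfloor$, and let $\mathcal Q$ be any list of at most $e^K$ $\mu_0$-reversible kernels on $X_K$. Then there are $F$, $B$ and $u^\dagger$, with $N=2K\le M/4$, such that for all data with $|y-\G(u^\dagger)|\le2\sigma\sqrt N$:
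\begin{enumerate}
\item[(i)] $\Gap(Q)\le e^{-K}$ for every $Q\in\mathcal Q$, and for the RURWM and RSRWM proposals with every step size;
\item[(ii)] $\Gap(Q)\le e^{-c/\sigma^2}$ for the RURWM proposal with every step size $\epsilon\le\epsilon_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $L\le1$, we have $L(u)\wedge L(v)\ge L(u)L(v)$. For the IS algorithm this gives the classical bound $\Gap\ge Z$ \cite{MT}, and Lemma \ref{lem:ball} proves the first claim. In the rest of the proof $c_0\le1/8$, and $c$ and $C$ do not depend on $c_0$.

\emph{Step 1: the instance.} Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $K$, and let $b(u)$ be the orthogonal projection of $1/a(u)$ onto $\mathcal T$. We have $\langle1/a-1/\tilde a,\tilde a-a\rangle\ge c\|a-\tilde a\|^2$ and $a(u)-a(v)\in\mathcal T$. Therefore
\begin{equation}\label{eq:bilip}
c\|a(u)-a(v)\|\le\|b(u)-b(v)\|\le C\|a(u)-a(v)\| .
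\end{equation}
Choose $u^+$ and $u^-$ with $u_0^\pm=-1$ and $u_2^\pm=\pm1$, all their other coordinates being independent and uniform. Put $a_\pm=a(u^\pm)$ and write $b(u^\pm)=\bar b\pm d$. Then $c\le\|d\|\le C$. Let $T$ be the orthogonal projection onto $\mathcal T\cap d^\perp\cong\R^{2K}$, and let $u^\dagger=u^+$. Decompose
\[
b(u)=\bar b+t(u)d+r(u),\qquad r(u)\perp d,
\]
and set $\Psi=\|r\|^2/\sigma^2$. Both $t$ and $r$ are bounded $C$-Lipschitz functions of $a(u)\in L^2$, with $t(u^\pm)=\pm1$ and $r(u^\pm)=0$. By Remark \ref{rem:ideal} we may assume that
\begin{equation}\label{eq:psi}
\Psi/4-9K\le\Phi\le\Psi+18K .
\end{equation}

\emph{Step 2: the barrier.} Suppose that $|t(u)|\le1/2$, and put $\beta=\frac{1+t(u)}{2a_+}+\frac{1-t(u)}{2a_-}$. Both $a_+$ and $a_-$ have mean $\bar a-1$, and $\|a_+-a_-\|\ge1$. Uniform convexity of $x\mapsto1/x$ on $[1/a^\star,1/a_\star]$ gives $\int1/\beta\le\bar a-1-c$. However, $\int a(u)\ge\bar a-1$. Hence $\|1/a(u)-\beta\|\ge c$. This difference lies in a fixed compact subset of $L^2$, because it is uniformly H\"older, and its projection onto $\mathcal T$ is $r(u)$. For large $K$ it follows that $\|r(u)\|\ge c$. Thus
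\begin{equation}\label{eq:barrier}
L\le e^{-c/\sigma^2}\quad\text{on }\{|t|\le1/2\}.
\end{equation}

\emph{Step 3: the mass of the peaks.} Let $A_\pm=\{\pm t>1/2\}$ and $z=\prod_{i=0}^{2K}\sigma/\gamma_i$. Note that $\sigma^{2K+1}\le z\le c_0^{2K}$. The box $\{\gamma_i|u_i-u_i^\pm|\le\sigma\text{ for all }i\}$ has prior mass at least $2^{-2K-1}z$. It lies in $A_\pm$, and $\Psi\le CK$ on it. Hence $Z\mu(A_\pm)\ge e^{-CK}z$. Take $f=\one_{\{t>0\}}$ in (\ref{eq:gap}) and use (\ref{eq:psi}) and (\ref{eq:barrier}). This yields
\begin{equation}\label{eq:cond}
\Gap(Q)\le\frac{e^{CK}}z\Big(e^{-c/\sigma^2}+\iint\chi(u,v)\,\mu_0(du)Q(u,dv)\Big),
\end{equation}
where $\chi(u,v)=\one_{A_+}(u)\one_{A_-}(v)e^{-(\Psi(u)+\Psi(v))/8}$. A RURWM move changes $t$ by at most $C\epsilon$. For $\epsilon\le\epsilon_0$ the integral therefore vanishes, and (ii) follows.

\emph{Step 4: averaging over $u^\pm$.} We claim that, for fixed $u$ and $v$,
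\begin{equation}\label{eq:avg}
\E\,\chi(u,v)\le e^{CK}z^2 .
\end{equation}
If $\chi(u,v)\ne0$, round $t(u)$ up and $t(v)$ down to multiples $t_1$ and $t_2$ of $\sigma$. Then $t_1-t_2\ge1$, and there are at most $C\sigma^{-2}$ possible pairs. The equations $b(u)=\bar b+t_1d$ and $b(v)=\bar b+t_2d$ hold up to errors of norm at most $\varrho=\|r(u)\|+\|r(v)\|+C\sigma$. Solving them gives $\beta_\pm\in\mathcal T$, depending only on $(u,v,t_1,t_2)$, with $\|b(u^\pm)-\beta_\pm\|\le C\varrho$. Let $\tilde u^\pm\in X_K$ minimise $\|b(\cdot)-\beta_\pm\|$. By (\ref{eq:bilip}), $\|a_\pm-a(\tilde u^\pm)\|\le C\varrho$. Consequently
\[
\chi(u,v)\le C\sum_{t_1,t_2}\prod_\pm\exp\Big(-\frac c{\sigma^2}\sum_i\gamma_i^2(u_i^\pm-\tilde u_i^\pm)^2\Big).
\]
In each summand the $\tilde u^\pm$ are deterministic. Each random coordinate $u_i^\pm$ thus contributes a factor of at most $C\sigma/\gamma_i$ to the expectation. This proves (\ref{eq:avg}), since fixed powers of $1/\sigma$ are smaller than $e^K$.

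\emph{Step 5: conclusion.} Add to $\mathcal Q$ the IS proposal and both RRWM proposals with the step sizes $2^{-k}$, $0\le k\le K^2$. By (\ref{eq:avg}) we can choose $u^\pm$ so that the sum of the integrals in (\ref{eq:cond}) over this list is at most $e^{CK}z^2$.

A bound of the same form then holds for all other step sizes. If $2^{-k-1}\le\epsilon\le2^{-k}$, the density of an increment is at most twice its density for the step size $2^{-k}$. If $\epsilon\ge1$, the density of a reflected coordinate consists of two sums of a unimodal density over lattices of spacing $4$. Each sum is at most $\frac12+\frac14$, so the total is at most three times the uniform density. In both cases $Q\le3^{2K+1}Q'$ for some $Q'$ in the list. If $\epsilon\le2^{-K^2}$, Chebyshev's inequality bounds the probability of proposing a move from $A_+$ to $A_-$ by $C\epsilon^2\le z^2$.

In all cases (\ref{eq:cond}) gives $\Gap(Q)\le e^{-c/\sigma^2}+e^{CK}c_0^{2K}$. Choosing $c_0$ small proves (i).
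\end{proof}

\begin{rem}
The kernels in $\mathcal Q$ need not be local or of product form. In particular, no rule for frequency-dependent step sizes that is fixed in advance improves the exponent $1/s$. This is compatible with the simulations in \cite{Vollmer}, where the RRWM algorithms do better than the IS algorithm for particular observations.
\end{rem}

\section{A Sampler Based on Piecewise Linearisation}\label{sec:alg}
We now cover $X_K$ by convex cells on which $\G$ is nearly affine. The linearised posteriors are log-concave, and we use their mixture for rejection sampling. Piecewise Taylor approximations of elliptic solution maps are studied in \cite{Bonito}. Exhaustive search has been combined with locally tractable measures for Ising models in \cite{KLR}. We rely on the following result.

\begin{proposition}[\cite{AK,LV}]\label{prop:lc}
Let $\mathcal C\subset[-1,1]^n$ be a convex body that contains a given ball of radius $r$, and let $V$ be a convex function on $\mathcal C$ with Lipschitz constant $l$. Suppose that both are given by oracles. In time polynomial in $n$, $1/r$, $l$ and $1/\varepsilon$, one can sample from the density proportional to $e^{-V}\one_{\mathcal C}$ with total variation error $\varepsilon$. In the same time one can compute $\int_{\mathcal C}e^{-V}$ with relative error $\varepsilon$ and failure probability $\varepsilon$.
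\end{proposition}

The cells come from Maurey's random rounding argument \cite{Pisier}.

\begin{lemma}\label{lem:cover}
Let $K<\infty$ and $m\in\mathbb N$. In time $K^Ce^{Cm}$ one can compute at most $e^{Cm}$ points $u^k\in X_K$ such that the convex sets
\[
\mathcal C_k=\{u\in X_K:\|a(u)-a(u^k)\|_{L^4}\le Cm^{1/2-s}\}
\]
cover $X_K$.
\end{lemma}
\begin{proof}
For $i>2m$ put $w_i=\lceil(i/2m)^{(s-1)/2}\rceil$. Let $\mathcal K$ be the set of $k\in\mathbb Z^{2K+1}$ with
\[
|k_i|\le\gamma_im^s+1\ \text{ for }i\le2m,\qquad\sum_{i>2m}w_i|k_i|\le C'm .
\]
By (\ref{eq:stirling}), there are at most $e^{Cm}$ choices for the coordinates $i\le2m$. The number of choices for the others is at most
\[
e^{C'm}\prod_{i>2m}\sum_{l\in\mathbb Z}e^{-w_i|l|}\le\exp\Big(C'm+4\sum_{i>2m}e^{-w_i}\Big)\le e^{(C'+C)m}.
\]
The set $\mathcal K$ can be listed by backtracking. Put $v_k=\bar a+m^{-s}\sum k_i\psi_i$.

Given $u$, round the numbers $\gamma_iu_im^s$ to neighbouring integers $k_i$, independently and without bias. The errors $m^{-s}k_i-\gamma_iu_i$ are centred and bounded by $m^{-s}$. Their variances add up to at most $\sum_im^{-s}(m^{-s}\wedge\gamma_i)\le Cm^{1-2s}$. Expanding the fourth power gives $\E\|v_k-a(u)\|_{L^4}^4\le Cm^{2-4s}$. In addition, $\E\sum_{i>2m}w_i|k_i|\le\sum_{i>2m}w_i\gamma_im^s\le Cm$. If $C'$ is large, Markov's inequality provides $k\in\mathcal K$ with $\|v_k-a(u)\|_{L^4}\le\rho:=C'm^{1/2-s}$.

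For each $k\in\mathcal K$, let $u^k$ minimise the convex function $\|a(\cdot)-v_k\|_{L^4}$ over $X_K$ up to an error $\rho$. Then every $a(u)$ is within $3\rho$ of some $a(u^k)$ in $L^4$.
\end{proof}

A sampler returns finitely many digits of finitely many coordinates. All remaining digits and coordinates are understood to be uniformly distributed.

\begin{theorem}\label{thm:alg}
There is a randomised algorithm with running time $|I|^C\exp(C\sigma^{-\theta})$ whose output is within total variation distance $\sigma$ of $\mu$ on every consistent instance. If instead $y=\G(u^\dagger)+\sigma\xi$ with $\xi\sim\mathcal N(0,I_N)$, where $u^\dagger\in X_K$ and $N$ are arbitrary, the same holds with probability at least $1-3e^{-M}$ over $\xi$.
\end{theorem}
\begin{proof}
We have $|y|\le C\sqrt N$, in the random case with probability at least $1-e^{-M}$. Ignoring the frequencies above $(N/\sigma)^C$, and rounding $y$ to precision $(\sigma/N)^C$, therefore changes $\G$ and $\Phi$ by at most $\sigma^2$. So we may assume that $K\le(N/\sigma)^C$.

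Apply Lemma \ref{lem:cover} with $m=\lceil\sigma^{-\theta}\rceil$. Note that $m^{2s}\ge\sqrt M/\sigma$ and $m\le M$. Let $\G_k$ be the first-order Taylor polynomial of $\G$ at $u^k$. Put $\Phi_k=|\G_k-y|^2/(2\sigma^2)$ and $L_k=e^{-\Phi_k}\one_{\mathcal C_k}$. By Lemma \ref{lem:taylor}, on $\mathcal C_k$ we have
\[
\Delta:=|\G-\G_k|/\sigma\le Cm^{1-2s}/\sigma\le Cm/\sqrt M,\qquad\text{and so}\qquad\Delta^2\le Cm .
\]
We claim that, for a large constant $\Lambda$,
\begin{equation}\label{eq:bad}
\sum_k\int_{\mathcal C_k}(L+L_k)\,\one_{\{|\Phi-\Phi_k|>\Lambda m\}}\,d\mu_0\le e^{-M}Z .
\end{equation}
For consistent data, note that $|\Phi-\Phi_k|\le\Delta\sqrt{2(\Phi\wedge\Phi_k)}+\Delta^2/2$. Each integrand is therefore at most $2e^{-c\Lambda^2M}$. There are at most $e^{CM}$ cells and $Z\ge e^{-CM}$, so (\ref{eq:bad}) holds.

For random data, multiply $L$, $L_k$ and $Z$ by $e^{|\xi|^2/2}$. For fixed $u\in\mathcal C_k$, both $L(u)$ and $L_k(u)$ then become densities of shifted Gaussians with respect to the law of $\xi$. Under either shift, $\Phi-\Phi_k$ is Gaussian with mean $\pm\Delta^2/2$ and variance $\Delta^2$. Each integrand thus has expectation at most $4e^{-c\Lambda^2M}$. Jensen's inequality on the set in Lemma \ref{lem:ball} gives $\log Z\ge-CM+\xi\cdot x$, for a deterministic vector $x$ with $|x|\le C\sqrt M$. Hence $Z\ge e^{-CM}$ with probability at least $1-e^{-M}$. By Markov's inequality, (\ref{eq:bad}) holds with probability at least $1-2e^{-M}$.

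Let $\bar L=e^{\Lambda m}\sum_kL_k$. Since the cells cover $X_K$, (\ref{eq:bad}) implies
\[
\int(L-\bar L)_+\,d\mu_0\le e^{-M}Z,\qquad\int\bar L\,d\mu_0\le e^{Cm}Z .
\]
Draw $u$ from the probability measure proportional to $\bar L\mu_0$, and accept it with probability $1\wedge L(u)/\bar L(u)$. A trial succeeds with probability at least $e^{-Cm}$. An accepted point is within $e^{-M}$ of $\mu$ in total variation. So $e^{C_1m}$ trials give an error of at most $\sigma^2$, for some constant $C_1$.

It remains to implement the trials. Each $\Phi_k$ is a convex quadratic, and $\mathcal C_k$ contains the cube $(1-r)u^k+rX_K$ with $r=cm^{1/2-s}$. We use Proposition \ref{prop:lc} to compute the mixture weights $\int L_k\,d\mu_0$ and to sample from the components. We evaluate $\G$ and its derivatives by Riemann sums. It suffices to do all this with accuracy $\varepsilon=N^{-1}e^{-C_2m}$, for a large constant $C_2$. The total time is $|I|^Ce^{Cm}$.
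\end{proof}

\section{A Lower Bound for Arbitrary Algorithms}\label{sec:hard}
We state the lower bound in Section \ref{sec:hardmain} and reduce it to a statement about subspaces. The inverse problem that encodes a subspace is constructed in Section \ref{sec:construct}, and its posterior is analysed in Section \ref{sec:post}.

\subsection{Main Result}\label{sec:hardmain}
The randomised Exponential Time Hypothesis (ETH) says that, for some $c>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $q$ clauses in time $O(2^{cq})$. Counting clauses instead of variables is justified by \cite{IPZ}. The \emph{gap problem} with parameter $\varepsilon_1$ is to distinguish satisfiable formulas from those in which every assignment violates at least the fraction $\varepsilon_1$ of the clauses. Dinur's PCP theorem \cite{Dinur} reduces satisfiability to the gap problem in polynomial time, with an absolute constant $\varepsilon_1>0$ and $q(\log q)^{O(1)}$ clauses. The stronger randomised Gap-ETH \cite{DinurGap,MR} says that, for some $\varepsilon_1,c>0$, no bounded-error algorithm solves the gap problem in time $O(2^{cq})$.

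\begin{theorem}\label{thm:hard}
Assume the randomised ETH. There is $\varepsilon_*>0$ such that, for every $\theta'<\theta$, no randomised algorithm performs either of the following tasks on all consistent instances in time $|I|^{O(1)}\exp(\sigma^{-\theta'})$:
\begin{enumerate}
\item[(i)] sampling from $\mu$ with total variation error at most $1/2$;
\item[(ii)] estimating $\mu(f)$ to within $\varepsilon_*$, with probability $2/3$, for a given quadratic form $f:X_K\to[0,1]$ in at most $M$ coordinates.
\end{enumerate}
This remains true if the algorithm is also given $u^\dagger$. Under the randomised Gap-ETH, the time $|I|^{O(1)}\exp(c\sigma^{-\theta})$ is impossible as well, for some $c,\varepsilon_*>0$.
\end{theorem}

The source of hardness is the maximisation of the Euclidean norm over a polytope, which is a classical hard problem \cite{BGKL}. For a subspace $E_0\subset\R^n$ and $w\in[-1,1]^n$, let $nf(w)$ be the squared norm of the orthogonal projection of $w$ onto $E_0$. Then $0\le f\le1$ and
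\begin{equation}\label{eq:defect}
n(1-f(w))=\sum_i(1-w_i^2)+\dist(w,E_0)^2 .
\end{equation}

\begin{lemma}\label{lem:sat}
From a 3-CNF formula with $q$ clauses one can compute, in polynomial time, a rational subspace $E_0\subset\R^n$ with $n=6q$ and the following properties. If the formula is satisfiable, then $E_0$ meets $\{\pm1\}^n$. If $f(w)\ge1-\varepsilon$ for some $w$, then some assignment violates at most the fraction $432\varepsilon$ of the clauses.
\end{lemma}
\begin{proof}
Give each clause six coordinates $v_1,\dots,v_6$, of which the first three stand for its literals. Require $v_1+v_2+v_3=v_4+v_5+v_6$ in each clause. Require also that $v_6$ is the same in all clauses, that equal literals have equal values, and that opposite literals have opposite values. For signs with $v_6=1$, the clause equation can be solved for $v_4,v_5$ exactly when some literal equals $1$. This proves the first claim.

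Now let $f(w)\ge1-\varepsilon$. Let $v$ be the projection of $w$ onto $E_0$, and let $\hat w$ be a nearest sign vector to $w$. By (\ref{eq:defect}), $|v-\hat w|^2\le2\varepsilon n$. So $|v_i-\hat w_i|\ge1/6$ for at most $72\varepsilon n=432\varepsilon q$ coordinates. In a clause without such a coordinate, $\hat w$ has the signs of $v$ and satisfies the clause equation exactly. After a global change of sign we have $v_6\ge0$. The signs of $v$ then define an assignment that satisfies all these clauses.
\end{proof}

We identify $w$ with the cosine coordinates $w_i=u_{2(n+i)-1}$ of the frequencies $n+1,\dots,2n$. In this way $f$ becomes a function of $u$.

\begin{proposition}\label{prop:embed}
Fix $\varepsilon\in(0,1)$ and let $n$ be large. From a rational subspace $E_0\subset\R^n$ one can compute, in polynomial time, $F$, $B$ and a noise level $\sigma\asymp n^{-1/\theta}$, with $N=O(n)$, such that the following holds for an explicit $u^\dagger$ that does not depend on $E_0$. If $E_0$ meets $\{\pm1\}^n$, then
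\[
\mu(f<1-\varepsilon)\le e^{-n}
\]
for all $n^2\le K\le\infty$ and all data with $|y-\G(u^\dagger)|\le2\sigma\sqrt N$. The implied constants depend on $s$, $\bar a$ and $\varepsilon$.
\end{proposition}

{\em Proof of Theorem \ref{thm:hard}.}
Given an input of the gap problem, apply Lemma \ref{lem:sat} and Proposition \ref{prop:embed} with $\varepsilon=\varepsilon_1/1000$. Let $y$ be a rational vector within $\sigma$ of $\G(u^\dagger)$. The instance is consistent and has polynomial length. If the formula is satisfiable, then $\mu(f\ge1-\varepsilon)\ge1-e^{-n}$. In the other case $f<1-2\varepsilon$ everywhere. Three samples as in (i) distinguish the two cases with probability at least $2/3$. So does an estimate as in (ii), with $\varepsilon_*=\varepsilon/4$.

Since $\sigma^{-\theta}\asymp n$, the time $|I|^{O(1)}\exp(c\sigma^{-\theta})$ contradicts Gap-ETH if $c$ is small. The time $|I|^{O(1)}\exp(\sigma^{-\theta'})$ would solve the gap problem in $\exp(O(n^{\theta'/\theta}))$ steps. By \cite{Dinur} this contradicts ETH.
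\endproof

\begin{rem}
Since $d\mu_0/d\mu\le e^{C/\sigma^2}$, a lazy reversible chain started from the prior mixes within $C\sigma^{-2}$ relaxation times. Under the randomised ETH, no such chain whose steps can be simulated in polynomial time has a spectral gap of at least $\exp(-\sigma^{-\theta'})$, $\theta'<\theta$, on all consistent instances. Its use of gradients or Hessians makes no difference.
\end{rem}

\subsection{Construction of the Inverse Problem}\label{sec:construct}
We use a large constant $A$, a small $\tau\in(0,1/2)$, an integer $\ell\ge2$ with $\ell^{1-2s}\le\tau$, and a large $\kappa$. They are fixed in this order, and then $n\to\infty$. Put
\[
\alpha=\bar a-1,\qquad h=a(u)-\alpha,\qquad h_0=\int h=1+u_0\ge0,\qquad\omega=n^{1-2s}.
\]
Define
\[
\phi(x)=\frac{x^2}{\alpha+x},\qquad\zeta(x)=x-\phi(x),\qquad\text{so that}\qquad\zeta(h)=\alpha-\frac{\alpha^2}{a(u)} .
\]

\emph{The low frequencies.} Let $\iota(w)=\sum_{i=1}^n(n+i)^{-s}w_i\cos2\pi(n+i)x$ and $E=\iota(E_0)$. Every sign vector $w$ has $\|\iota(w)\|^2=V:=\frac12\sum_i(n+i)^{-2s}\le\omega$. Consider the trigonometric polynomials with frequencies $1,\dots,\ell n$ that are orthogonal to $E$. Let $\Pi$ be the orthogonal projection onto this space.

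\emph{The high frequencies.} Let $H$ be the least power of two with $H^{s+1/2}\ge\kappa n^{2s}$. Then $H\asymp n^{4s/(2s+1)}$, so $n=o(H)$ and $H=o(n^2)$. The Rudin--Shapiro construction \cite{Rudin} gives explicit signs $\varsigma_j$ such that $\Gamma=\sum_{j=H+1}^{2H}\varsigma_j\cos2\pi jx$ satisfies $\|\Gamma\|_\infty\le\sqrt{2H}$. Set
\[
e=\tau(2H)^{-1/2}\Gamma,\qquad h^\dagger=(2H)^{-s}\Gamma,\qquad\delta=\langle e,h^\dagger\rangle=\frac\tau4(2H)^{1/2-s}.
\]
Define $u^\dagger\in X_K$ by $a(u^\dagger)=\alpha+h^\dagger$. Under the prior, $D:=\langle e,h\rangle$ is a sum of $H$ independent symmetric variables, each bounded by $2^s\delta/H$. With $c_s=4^{-s}/32$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
|D|\le2^s\delta,\qquad\mu_0(D>\delta/4)\le\exp(-c_sH).
\end{equation}
Choose a rational $\sigma$ with $c_sH/2\le\delta^2/\sigma^2\le c_sH$. Then
\begin{equation}\label{eq:scales}
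\sigma\asymp H^{-s}\asymp n^{-1/\theta},\qquad\omega=o(\delta),\qquad\delta\omega/\sigma^2\ge c_s\kappa n .
\end{equation}

\emph{The observations.} With $\lambda^2=A\delta/\tau=o(1)$, we take the forward map
\[
u\mapsto\big(\langle e-1,\zeta(h)\rangle,\ \lambda\Pi\zeta(h)\big)=\big(D+W,\ \lambda\Pi\zeta(h)\big),
\]
where
\[
W=-h_0+\int(1-e)\phi(h).
\]
It has $N\le2\ell n+1=o(M)$ components. It is an affine function of $1/a$ whose linear part has norm at most $3\alpha^2$. Subtracting the constant part, and dividing the map, the data and $\sigma$ by $3\alpha^2$, leaves the posterior unchanged. Hence Lemma \ref{lem:wells} and Remark \ref{rem:ideal} apply. All these objects can be computed to the required precision in polynomial time.

The data $(y_0,y_1)$ are within $3\sigma\sqrt N$ of the value at $u^\dagger$. We have $\Pi h^\dagger=0$ and $\|\phi(h^\dagger)\|_\infty\le CH^{1-2s}=o(\sigma)$. Therefore
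\begin{equation}\label{eq:data}
y_0=(1+o(1))\delta,\qquad|y_1|^2\le16N\sigma^2 .
\end{equation}
By (\ref{eq:hoeff}), $D$ is unlikely to account for $y_0$, so the posterior favours large values of $W$. The next lemma links $W$ to $f$.

\begin{lemma}\label{lem:W}
There is $C_1$, depending only on $s$ and $\bar a$, such that the following holds for large $n$.
\begin{enumerate}
\item[(i)] For all $u\in X_K$,
\[
W\le\frac V\alpha-\frac{4^{-s}}{2\alpha}(1-f)\,\omega+C_1\tau\omega+\frac{C_1}\tau\|\Pi\zeta(h)\|^2 .
\]
\item[(ii)] Suppose that $E_0$ meets $\{\pm1\}^n$. Then there is an event $U$, depending only on $u_0,\dots,u_{2\ell n}$, with $\mu_0(U)\ge\exp(-C(\tau,\ell)n)$, on which
\[
V/\alpha-C_1\tau\omega\le W\le C_1\omega,\qquad\|\Pi\zeta(h)\|^2\le4\tau^2\omega .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:embed}}\label{sec:post}
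Put $\varepsilon'=4^{-s}\varepsilon/(2\alpha)$. Take $A=4(2^s+2)C_1$ and $\tau\le\varepsilon'/(128A)$. Define
\[
W_0=\frac V\alpha-\frac{\varepsilon'\omega}2,\qquad Y=y_0-D-W_0,\qquad J=\int_{\{D\le\delta/4\}}\exp\Big(-\frac{Y^2}{2\sigma^2}\Big)d\mu_0 .
\]
The factor $J$ is far smaller than $\exp(-n)$, but it will cancel. By (\ref{eq:hoeff})--(\ref{eq:data}), we have $|Y|\le(2^s+2)\delta$ everywhere and $Y\ge\delta/2$ on $\{D\le\delta/4\}$. The event $\{0\le D\le\delta/4\}$ has prior probability at least $1/4$, and $Y^2/(2\sigma^2)\le0.6\,c_sH$ on it. Hence $J\ge\mu_0(D>\delta/4)$, and so
\begin{equation}\label{eq:J}
\int\exp\Big(-\frac{Y_+^2}{2\sigma^2}\Big)d\mu_0\le2J .
\end{equation}

Suppose first that $f<1-\varepsilon$. Lemma \ref{lem:W}(i) gives $W\le W_0+x$ with $x=C_1\tau^{-1}\|\Pi\zeta(h)\|^2$. Thus
\[
(y_0-D-W)^2\ge(Y-x)_+^2\ge Y_+^2-2Y_+x\ge Y_+^2-\tfrac12\lambda^2\|\Pi\zeta(h)\|^2,
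\]
where the last step uses the choice of $A$. On the other hand,
\[
\|\lambda\Pi\zeta(h)-y_1\|^2\ge\tfrac12\lambda^2\|\Pi\zeta(h)\|^2-16N\sigma^2 .
\]
Adding these inequalities and using (\ref{eq:J}), we obtain
\begin{equation}\label{eq:upper}
\int_{\{f<1-\varepsilon\}}L\,d\mu_0\le2J\exp(8N).
\end{equation}

Next consider the event $U\cap\{D\le\delta/4\}$. On it, Lemma \ref{lem:W}(ii) gives $0\le y_0-D-W\le Y-\varepsilon'\omega/4$. Therefore
\[
(y_0-D-W)^2\le Y^2-\varepsilon'\delta\omega/8,\qquad\|\lambda\Pi\zeta(h)-y_1\|^2\le8A\tau\delta\omega+32N\sigma^2 .
\]
We have $8A\tau\le\varepsilon'/16$. Moreover, $U$ is independent of $D$ under the prior, because $H>\ell n$. It follows that
\begin{equation}\label{eq:lower}
Z\ge\mu_0(U)\,J\exp\Big(\frac{\varepsilon'\delta\omega}{32\sigma^2}-16N\Big).
\end{equation}
Divide (\ref{eq:upper}) by (\ref{eq:lower}) and use (\ref{eq:scales}). The result is
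\[
\mu(f<1-\varepsilon)\le2\exp\big(24N+C(\tau,\ell)n-\varepsilon'c_s\kappa n/32\big).
\]
For large $\kappa$ this is at most $\exp(-n-2)$, which leaves room for the factor in Remark \ref{rem:ideal}.
\endproof

\section{Conclusion and Directions for Further Research}
In the worst case over consistent instances of this problem, the order $\sigma^{-2}$ in the exponent of \cite{Vollmer} is sharp for the RURWM algorithm with small steps. Other prior-reversible proposals that ignore the observation operator can lower it to $\sigma^{-1/s}$ and no further. Using the forward model lowers it to $\sigma^{-\theta}$, and under the randomised ETH the power $\theta$ is optimal.

Our counterexamples use designed observations, a source that depends on $\sigma$, and a true parameter on a face of the cube. The theorems give no lower bound for raw point measurements with a fixed source. Nor do they give one when $u^\dagger$ is drawn from the prior, and the alignment used in Section \ref{sec:hard} is then very unlikely. It would be interesting to find the optimal exponent in that setting. A further question is whether the exponent $\theta$ can be reached by a practical MCMC method, since the sampler of Section \ref{sec:alg} enumerates all cells.

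\appendix
\section{Proof of Lemma \ref{lem:W}}\label{app}
Let $h_E$ be the orthogonal projection of $h$ onto $E$, and let $h_>$ be the part of $h$ with frequencies above $\ell n$. Then
\[
h=h_0+\Pi h+r,\qquad r=h_E+h_> .
\]
We have $\|h_>\|^2\le(\ell n)^{1-2s}\le\tau\omega$ and $\|h_>\|_\infty\le Cn^{1-s}$. The function $h_E$ is also the projection of $\iota(w)$ onto $E$. Since all weights in $\iota$ are at least $(2n)^{-s}$, (\ref{eq:defect}) gives
\[
\|h_E\|^2=\|\iota(w)\|^2-\dist(\iota(w),E)^2\le V-\tfrac12(2n)^{-2s}n(1-f).
\]
As $h_E$ involves only $n$ cosines, $\|h_E\|_\infty\le\sqrt{2n}\,\|h_E\|\le Cn^{1-s}$. Altogether,
\begin{equation}\label{eq:r}
\|r\|^2\le V-\tfrac12\,4^{-s}(1-f)\omega+\tau\omega\le2\omega,\qquad\|r\|_\infty\le Cn^{1-s}=o(1).
\end{equation}
For large $n$, the functions $h$, $h-h_0$, $r$, $h_0$ and $h_0+r$ all take values in $[a_\star-\alpha,a^\star-\alpha]$. On this interval $\zeta'\ge c$ and $|\zeta''|=|\phi''|\le C$.

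\emph{Proof of (i).} Since $\zeta$ is increasing and $e<1$, the quantity $W=\langle e-1,\zeta(h)\rangle-D$ does not decrease when $h_0$ is set to zero. By Taylor's formula and Young's inequality we have, pointwise and for large $n$,
\[
\phi(r+\Pi h)\le\phi(r)+C|r||\Pi h|+C|\Pi h|^2\le(\alpha^{-1}+\tau)r^2+C\tau^{-1}|\Pi h|^2 .
\]
Together with $\|e\|_\infty\le\tau$ this gives
\begin{equation}\label{eq:Wup}
W\le\|r\|^2/\alpha+C\tau\omega+C\tau^{-1}\|\Pi h\|^2 .
\end{equation}
It remains to compare $\Pi h$ with $\Pi\zeta(h)$, for the original value of $h_0$. The bound $\zeta'\ge c$ yields
\[
c\|\Pi h\|^2\le\langle\zeta(h)-\zeta(h_0+r),\Pi h\rangle\le\big(\|\Pi\zeta(h)\|+\|\Pi\zeta(h_0+r)\|\big)\|\Pi h\| .
\]
The projection $\Pi$ annihilates $\zeta(h_0)+\zeta'(h_0)r$. Hence $\|\Pi\zeta(h_0+r)\|\le C\|r\|_\infty\|r\|=o(\sqrt\omega)$, and so $\|\Pi h\|^2\le C\|\Pi\zeta(h)\|^2+o(\omega)$. Inserting this and (\ref{eq:r}) into (\ref{eq:Wup}) proves (i).

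\emph{Proof of (ii).} Let $w^*\in E_0\cap\{\pm1\}^n$, and define $u^*$ by $a(u^*)=\alpha+\iota(w^*)$. Let $U$ be the event that
\[
h_0\le\tau\omega,\qquad\gamma_i|u_i-u_i^*|\le\tau(\ell n)^{-s}\quad\text{for }1\le i\le2\ell n .
\]
The bound on $\mu_0(U)$ follows from (\ref{eq:stirling}). On $U$ we can write $h=h_0+\iota(w^*)+k+h_>$, where $k$ has frequencies $1,\dots,\ell n$ and satisfies $\|k\|\le\tau\sqrt\omega$ and $\|k\|_\infty\le2n^{1-s}$. Therefore
\[
\|h\|_\infty\le Cn^{1-s},\qquad V-2\tau\omega\le\|h\|^2\le C\omega .
\]
In particular $\phi(h)=(1+o(1))h^2/\alpha$ uniformly, which gives both bounds on $W$. Finally, $\Pi h=\Pi k$ because $\iota(w^*)\in E$. For large $n$ we conclude that
\[
\|\Pi\zeta(h)\|\le\|k\|+C\|h\|_\infty\|h\|\le2\tau\sqrt\omega .
\]
\endproof

\end{document}
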